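\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MF}{\mathcal{M}(F)}
\newcommand{\Gc}{G_{\mathrm{c}}}
\newcommand{\Go}{G_{\mathrm{o}}}
\newcommand{\Hc}{H_{\mathrm{c}}}
\newcommand{\Ho}{H_{\mathrm{o}}}
\newcommand{\xl}{\underline{x}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{How Much Can Transparency Help?\\ Costly Evidence with Nonlinear Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Whitmeyer and Zhang (2022) show that if a sender with a linear or concave payoff acquires costly evidence and pays a fee to certify it, the receiver prefers covert to overt acquisition. We ask how far this ranking extends in their model when the sender's payoff is any continuous, strictly increasing function of the posterior mean. For every overt equilibrium, some covert equilibrium at a weakly higher fee is at least as informative. At a fixed fee, however, the ranking fails for every nonconcave $C^2$ payoff: for a suitable prior, cost and fee, all overt equilibria reveal almost everything and all covert equilibria almost nothing. A log-concave prior density limits this failure. Comparing best equilibria with best, or worst with worst, transparency then divides the receiver's loss by at most an absolute constant. For the uniform prior, the best such constant lies between $14.65$ and $15$, and the supremum of the receiver's gain is exactly $(40+4\sqrt2)/49$ of the prior variance.
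\end{abstract}

\noindent\textbf{\textit{JEL Classifications:}} C72; D82; D83

\newpage

\section{Introduction}

This paper asks whether a receiver can gain from watching a sender gather evidence. We work in the disclosure game of \citet{wz}. A sender chooses what to learn about a state, and finer information costs her more. She then either pays a fee to have her finding certified or stays silent. Acquisition is \emph{overt} if the receiver sees her choice of experiment and \emph{covert} if he does not.

\citeauthor{wz} find that the receiver always prefers covert acquisition. Their sender's payoff is linear in the receiver's posterior mean, and they point out that concavity would do as well. Such a sender has no use for information ex ante, so when she is watched she acquires none. Many senders are different. A manager who holds options gains from dispersion in the share price, and so does a seller whose sales take off once her product is thought good enough. These senders may experiment even in public, and the comparison is then between two informative regimes.

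We let the sender's payoff be any continuous, strictly increasing function and pose three questions. First, is there a version of the ranking that holds for all such payoffs? Second, for which payoffs does the original version hold? Third, when it fails, by how much?

The answer to the first question involves the fee. For every overt equilibrium, there is a weakly higher fee at which some covert equilibrium is at least as informative (Theorem \ref{thm:fee}). No curvature condition on the payoff and no shape condition on the prior is needed. An observed sender understands that her experiment determines how her silence is read, which gives her an extra reason to be silent. A higher fee gives an unobserved sender a substitute for this reason. When the substitute is imperfect, the discrepancy favors the receiver.

With the fee held fixed, concavity cannot be relaxed at all within the class of $C^2$ payoffs. For each nonconcave one there are a prior, a cost and a fee, satisfying all the other assumptions of \citeauthor{wz}, under which every overt equilibrium resolves nearly all of the receiver's uncertainty and every covert equilibrium nearly none (Theorem \ref{thm:iff}). The reason is that an observed sender can leave her worst finding uncertified and still be paid fairly for it. She therefore saves on fees by making that finding likely, which forces her other findings to be better news.

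This total reversal uses very skewed priors, and it cannot occur for any one fixed prior. For each prior we find the exact limit on what transparency can deliver when covert acquisition delivers almost nothing (Theorem \ref{thm:limit}). If the prior density is log-concave, the covert loss is at most an absolute constant times the overt loss (Theorem \ref{thm:lc}). For the uniform prior, the constant can be taken to be $15$ but not $14.65$, and the supremum of the gain from transparency is $(40+4\sqrt2)/49\approx93.2\%$ of the prior variance (Theorem \ref{thm:unif}). When equilibria are not unique, these bounds compare best with best or worst with worst. No such bounds hold in the opposite direction (Proposition \ref{prop:opac}).

After reviewing the literature, we set out the model in Section \ref{sec:model} and simplify it in Section \ref{sec:bench}. Section \ref{sec:main} answers the first two questions and Section \ref{sec:bounds} the third. Section \ref{sec:disc} lists what remains open. Equilibrium is defined in Appendix \ref{app:eq}, and the longer proofs are in Appendix \ref{app:proofs}.

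\subsection{Related Work}

The closest paper is \citet{wz}. The model is theirs, as are the observation that uncertified posteriors are pooled and the insight that a positive fee can benefit the receiver. Their extensions of the ranking beyond linear payoffs (in their Section 4.3) concern cases in which the overt sender learns nothing. Our interest is in the cases in which she does learn.

\citet{dks} study the choice of a test when, as in \citet{dye}, it may return no result. Their sender's payoff is linear, and covert equilibria minimize the value of nondisclosure. Our Lemma \ref{lem:skep} is a counterpart of this minimum principle, with a similar revealed-preference proof. \citet{shishkin} compares overt and covert test design for a sender who wants a project accepted. His tests are free but unreliable, and he shows that the pass/fail threshold responds to reliability in opposite directions in the two regimes. \citet{escude} allows general increasing payoffs, with free covert learning about a binary state and partial verifiability. \citet{gk17} show that a sender who can disclose for free reveals what she acquires. The idea that an observed sender may commit to ignorance goes back to \citet{mp}. Public and private experimentation are also compared by \citet{henry}, \citet{fl} and \citet{herresthal}, in models where the sender can report some test results and suppress others.

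Our worst-case approach resembles that of \citet{bdl}, who bound the loss from unobserved project choice under voluntary disclosure. We represent experiments by integrated distribution functions, following \citet{gk16} and \citet{kolotilin}. Perturbing a distribution where its integral constraint is slack is a standard device; see \citet{kms} and \citet{absy}. We know of no earlier result that replaces transparency with a fee for general payoffs, or that bounds the value of transparency uniformly over payoffs and costs.

\section{The Model}\label{sec:model}

A sender (she) and a receiver (he) have a common prior $F$ over a state $\theta\in[0,1]$, with mean $\mu$ and a strictly positive density. The receiver picks $a\in[0,1]$ to minimize the expectation of $(a-\theta)^2$, so he picks his posterior mean. The sender's gross payoff is $u(a)$, where $u\colon[0,1]\to\mathbb{R}$ is continuous and strictly increasing. Play proceeds as follows.
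\begin{enumerate}[noitemsep]
\item The sender chooses a distribution $G$ of posterior means from $\MF$, the set of mean-preserving contractions of $F$. She pays $\int c\,dG$, where $c\colon[0,1]\to\mathbb{R}$ is continuous and strictly convex, with $c(\mu)=0$.
\item She sees a draw $x$ from $G$. She either certifies $x$, for a fee $\gamma>0$, or stays silent.
\item The receiver sees the certificate, if there is one. In the \textbf{overt} game he also sees $G$; in the \textbf{covert} game he does not. He then acts.
\end{enumerate}
The model of \citet{wz} has $u(a)=a$, a twice-differentiable $c$ and a strictly log-concave cdf $F$. We have absorbed their cost parameter $\kappa$ into $c$. The solution concept is perfect Bayesian equilibrium (Appendix \ref{app:eq}).

The \textbf{outcome} of an equilibrium is the distribution $G$ of the receiver's action. One outcome is \textbf{at least as informative} as another if it is a mean-preserving spread of it. The receiver's loss, and the share of the prior variance that is resolved, are
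\[
L(G)=\Var F-\Var G\qquad\text{and}\qquad R(G)=\frac{\Var G}{\Var F}.
\]

\section{Reduced Form and the Concave Benchmark}\label{sec:bench}

Write $w=u-c$. Because $c$ is strictly convex, the sender merges all posteriors at which she will be silent. We may therefore describe her behavior by its certified part. A \textbf{plan} is a measure $H$ such that $0\le H\le G$ for some $G\in\MF$. Its \emph{silence probability} is $p=1-H([0,1])$, its \emph{silent mean} $s$ is given by $ps=\mu-\int x\,dH$, and the evidence acquired is $G_H=H+p\delta_s\in\MF$. If silence induces the action $\beta$, the plan earns
\begin{equation}\label{eq:U}
\begin{aligned}
U_{\beta,\gamma}(H)&=\int(w-\gamma)\,dH+p\,[u(\beta)-c(s)]\\
&=\int w\,dG_H-\gamma(1-p)+p\,[u(\beta)-u(s)].
\end{aligned}
\end{equation}
Terms multiplied by $p$ are zero when $p=0$. The set of plans is convex and weakly compact. The payoff is continuous in $(\beta,H)$. It is concave in $H$, since $p\,c(s)$ is a convex function of $(p,ps)$.

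A covert equilibrium is thus a pair $(H,\beta)$ such that $H$ maximizes $U_{\beta,\gamma}$ and $\beta=s$ whenever $p>0$. Its outcome is $G_H$. To \emph{trim} a plan is to restrict it to $\{x:u(x)\ge u(\beta)+\gamma\}$. If this removes any mass, it raises $p$ and, by Jensen's inequality, strictly raises $U_{\beta,\gamma}$. Equilibrium plans are therefore already trimmed.

For the overt game, let $\pi(G)$ be the mass that $G$ places on $\min\supp G$, and put
\[
W(G)=\int w\,dG-\gamma\,(1-\pi(G)).
\]

\begin{lemma}\label{lem:red}
In each game the set of equilibrium outcomes is nonempty and compact. The overt outcomes are the maximizers of $W$ on $\MF$. Each has the form $\Go=\pi\delta_\alpha+\Ho$, where $\pi>0$, the sender is silent exactly at $\alpha$, and $u\ge u(\alpha)+\gamma$ on $\supp\Ho$.
\end{lemma}

We keep the notation $\pi,\alpha,\Ho$ throughout. If $u$ is concave, then $w$ is strictly concave and $\delta_\mu$ is the only maximizer of $W$. This is the result of \citeauthor{wz}. Part of it holds for every $u$.

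\begin{lemma}\label{lem:skep}
Let $(\Hc,\beta)$ be a covert equilibrium with outcome $\Gc$, and let $\Go$ be an overt outcome at the same fee. Then $\beta\le\alpha$. Moreover, if $\Gc=\delta_\mu$, then $\Go=\delta_\mu$.
\end{lemma}
\begin{proof}
Let $p$ be the covert silence probability. As $\Hc$ is trimmed, $\pi(\Gc)\ge p$. Hence
\[
U_{\beta,\gamma}(\Ho)\le U_{\beta,\gamma}(\Hc)\le W(\Gc)\le W(\Go)=U_{\alpha,\gamma}(\Ho).
\]
Since $\pi>0$, this gives $\beta\le\alpha$. Now let $\Gc=\delta_\mu$. If $p>0$, then $\alpha\ge\beta=\mu$, so $\Go=\delta_\mu$. If $p=0$, then $\delta_\mu$ maximizes $\int w\,dG$, so it is the only maximizer of $W$.
\end{proof}

Thus transparency cannot help when a covert equilibrium is exactly uninformative. We will see that it can help a great deal when covert equilibria are only nearly so.

\section{Main Analysis}\label{sec:main}

\subsection{An Adjustable Fee}

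\begin{theorem}\label{thm:fee}
Fix any $F$, $u$ and $c$. For every overt outcome at fee $\gamma$, there is a fee $\gamma'\ge\gamma$ at which some covert outcome is at least as informative.
\end{theorem}

A receiver who can set the fee and select the equilibrium therefore has no use for transparency. The fee enters through the next lemma, which says that we need only deter deviations in one direction.

\begin{lemma}\label{lem:raise}
Let $H^*$ be a plan with silence probability $p^*\in(0,1)$ and silent mean $\beta$. Suppose that $U_{\beta,\gamma}(H)\le U_{\beta,\gamma}(H^*)$ for every plan $H$ with silence probability at least $p^*$. Then $(H^*,\beta)$ is a covert equilibrium at some fee $\gamma'\ge\gamma$.
\end{lemma}
\begin{proof}
Let $V(p)$ be the maximum of $U_{\beta,\gamma}$ over plans with silence probability $p$. The function $V$ is finite and concave on $[0,1]$. By hypothesis, $V(p^*)=U_{\beta,\gamma}(H^*)$ and the right derivative of $V$ at $p^*$ is $-\lambda$ for some $\lambda\ge0$. Hence $p^*$ maximizes $V(p)+\lambda p$. Since $U_{\beta,\gamma+\lambda}=U_{\beta,\gamma}+\lambda p-\lambda$, we can take $\gamma'=\gamma+\lambda$.
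\end{proof}

The proof of the theorem has two cases. Suppose first that the overt sender is silent on a lower interval of states. Being silent more often would then improve the meaning of silence. She declines to do so even though she would be credited with the improvement, so a covert sender, who would not be, declines too. The overt outcome is reproduced exactly.

Otherwise, her silent pool contains good states that support the price of silence, and a covert sender may wish to remove them. We show that she then wants only to split the atom at $\alpha$ between a lower silent posterior and the lowest certified one. This is a mean-preserving spread.

\subsection{A Fixed Fee}

Our examples of beneficial transparency all come from one construction.

\begin{lemma}\label{lem:con}
Let $u$ be $C^2$, with $u''>0$ on a compact interval $J\subseteq[0,1]$. Suppose that $\hat G\in\MF$ is supported in $S=\{b\}\cup[m,\max J]$, where $\min J<b<\mu<m<\max J$. Let $\check G$ be the distribution on $\{b,m\}$ with mean $\mu$. For every $\varepsilon>0$, there are a $C^2$ cost and a fee such that every overt outcome has $R>R(\hat G)-\varepsilon$ and every covert outcome has $R<R(\check G)+\varepsilon$.
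\end{lemma}

The cost confines the sender to a neighborhood of $S$ and gives her a slight preference for $b$ and $m$. In the covert game, silence is read so harshly that she almost always certifies. The fee is then nearly a lump sum, and she chooses approximately $\check G$. In the overt game she avoids the fee at $b$, and she can make $b$ more likely only by moving her other posteriors up. We calibrate this saving so that her objective on $S$ becomes the receiver's. Since $\Var\check G=(\mu-b)(m-\mu)$, the covert outcome is nearly uninformative when $m$ is near $\mu$.

\begin{theorem}\label{thm:iff}
Let $u$ be $C^2$. If $u$ is concave, every covert outcome is at least as informative as every overt outcome, for all $F$, $c$ and $\gamma$. If $u$ is not concave, then for every $\varepsilon>0$ there are a prior with a strictly log-concave cdf, a $C^2$ cost and a fee such that every overt outcome has $R>1-\varepsilon$ and every covert outcome has $R<\varepsilon$.
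\end{theorem}

The first statement is the benchmark of \citeauthor{wz}. The second says that outside their class not even a fixed fraction of the overt information is guaranteed.

\section{Bounding the Gain from Transparency}\label{sec:bounds}

We now fix the prior and let $u$, $c$ and $\gamma$ vary. Call a covert outcome $\Gc$ and an overt outcome $\Go$, for the same primitives, a \textbf{matched pair} if both are best for the receiver in their respective games, or both are worst. For $x\in\mathbb{R}$, let
\[
\Delta_G(x)=\int_{-\infty}^x\bigl(F(z)-G(z)\bigr)\,dz .
\]
A \textbf{pool} of $G$ is a connected component of $\{\Delta_G>0\}$. The two senders value certified evidence in the same way, and this restricts how their choices can differ.

\begin{lemma}\label{lem:str}
Let $(\Gc,\Go)$ be a matched pair. No pool of $\Gc$ contains points $x<m<y$ with $x,y\in\supp\Ho$ and $m\in\supp\Gc$.
\end{lemma}

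If there were such points, the two senders could trade a little of their evidence. Both would have to be indifferent to the trade, which would produce a better covert equilibrium and a worse overt one.

\subsection{General Priors}

When $\Gc$ is nearly uninformative, it has one large pool and a support point near $\mu$. Lemma \ref{lem:str} then leaves the overt sender with essentially one piece of bad news. Define
\[
R^*(F)=\max\bigl\{R(G):\ G\in\MF\text{ has at most one support point in }[0,\mu)\bigr\}.
\]
The constraint set is compact and excludes $F$, so the maximum exists and $R^*(F)<1$.

\begin{theorem}\label{thm:limit}
Fix $F$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item Along any sequence of payoffs, costs, fees and matched pairs with $R(\Gc)\to0$, we have $\limsup R(\Go)\le R^*(F)$.
\item For every $C^2$ payoff with $u''>0$ on $[0,1]$ and every $\varepsilon>0$, there are a $C^2$ cost and a fee such that every covert outcome has $R<\varepsilon$ and every overt outcome has $R>R^*(F)-\varepsilon$.
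\end{enumerate}
\end{theorem}

Applying Lemma \ref{lem:str} pool by pool gives a lower bound on the overt loss however informative $\Gc$ is. By Theorem \ref{thm:iff}, a log-concave cdf is not enough for a prior-independent constant. A log-concave density is.

\begin{theorem}\label{thm:lc}
If $F$ has a log-concave density, then for all $u$, $c$ and $\gamma$, every matched pair satisfies $L(\Gc)\le75e^3\,L(\Go)$.
\end{theorem}

We have not optimized this constant. With the roles of the regimes exchanged, no constant works for any prior.

\begin{proposition}\label{prop:opac}
For every $F$, every $C^2$ payoff with $u''>0$ on $[0,1]$, and every $\varepsilon>0$, there are a $C^2$ cost and a fee such that the only overt outcome is $\delta_\mu$ and every covert outcome has $R>1-\varepsilon$.
\end{proposition}

\subsection{Uniform Prior Example}

Let $\rho=(1+2\sqrt2)^{-2}$, so that $1/\rho=9+4\sqrt2\approx14.657$ and $1-\rho=(40+4\sqrt2)/49$.

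\begin{theorem}\label{thm:unif}
Let $F$ be uniform. For all $u$, $c$ and $\gamma$, every matched pair satisfies
\[
R(\Go)-R(\Gc)\le1-\rho\qquad\text{and}\qquad L(\Gc)\le15\,L(\Go).
\]
The first bound cannot be lowered. In the second, $15$ cannot be replaced by any number below $1/\rho$.
\end{theorem}

The experiment behind the sharpness claims uses the cutoff $t=\sqrt2/(1+2\sqrt2)\approx0.369$. The sender is silent on $[0,t]$, certifies the posterior $1/2$ on $[t,1-t]$, and reveals every higher state. The reversal does not require an unusual cost function. It also arises with the quadratic cost of the example in \citet{wz} and a payoff arbitrarily $C^2$-close to their linear one, as we note at the end of Appendix \ref{app:con}.

\section{Discussion}\label{sec:disc}

We have reached three conclusions about the receiver's preference for covert acquisition.
\begin{enumerate}[noitemsep]
\item It holds for every continuous, strictly increasing payoff if he can raise the fee and select the equilibrium.
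\item At a fixed fee, the $C^2$ payoffs for which it always holds are exactly the concave ones.
\item With a log-concave density, and comparing matched equilibria, covert acquisition multiplies his loss by at most a constant. Overt acquisition carries no such guarantee.
\end{enumerate}
Some questions remain. Theorem \ref{thm:fee} produces one good covert equilibrium, and we do not claim that all equilibria at the new fee are good. We have not found the exact multiplicative constant for the uniform prior, and the gap for general log-concave densities is wide. Finally, in the setting of \citet{dye} the natural instrument is the rate at which tests fail. Raising that rate destroys information directly, so an analogue of Theorem \ref{thm:fee} would need a different argument.

\appendix

\section{Equilibrium Definition}\label{app:eq}

A disclosure rule assigns to each $x$, measurably, a probability of certification. In both games the receiver answers a certificate $x$ with the action $x$.

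A \textbf{covert equilibrium} consists of $G\in\MF$, a disclosure rule, and an action $\beta\in[0,1]$ following silence. The distribution and the rule are jointly optimal given $\beta$. If silence has positive probability, $\beta$ is the mean of $x$ conditional on silence.

An \textbf{overt equilibrium} assigns to every $G\in\MF$ a \emph{continuation}, that is, a disclosure rule and an action $\beta_G$ following silence. The rule is optimal given $\beta_G$. The action $\beta_G$ lies in the convex hull of $\supp G$ and obeys Bayes' rule if silence has positive probability. The sender chooses a $G$ that is optimal given the continuations.

\section{Omitted Proofs}\label{app:proofs}

We use four elementary facts. Note that $\Delta_G(x)=\E(x-\theta)^+-\int(x-z)^+\,dG(z)$.
\begin{enumerate}[label=(F\arabic*)]
\item A distribution $G$ on $[0,1]$ lies in $\MF$ if and only if $\Delta_G\ge0$ and $\Delta_G(1)=0$. In that case $L(G)=2\int_0^1\Delta_G$. The set $\MF$ is weakly compact. If $G_n\to G$ weakly, then $\Delta_{G_n}\to\Delta_G$ uniformly on $[0,1]$, and each point of $\supp G$ is a limit of points of $\supp G_n$.
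\item If $G\in\MF$ and $\Delta_G(x)=0$, then $x$ minimizes $\Delta_G$, and the one-sided derivatives give $G(x-)=G(x)=F(x)$. So $G$ has no atom at $0$ or $1$. On each pool $I$, the conditional law $G_I$ is a contraction of the conditional law $F_I$, and $L(G)=\sum_IF(I)\,(\Var F_I-\Var G_I)$.
\item For $p\in(0,1]$, let $\xl(p)=\E[\theta\mid\theta\le F^{-1}(p)]$. This function is positive, continuous and strictly increasing. We have $\E(x-\theta)^+\ge p\,(x-\xl(p))$ for all $x$, with equality at $x=F^{-1}(p)$. By the equality case, any submeasure of a $G\in\MF$ with mass $p$ has mean at least $\xl(p)$.
\item Let $G\in\MF$, and let $\sigma$ be a finite signed measure with zero mass and zero first moment, supported in a compact interval $K$. Adding $\sigma$ to $G$ does not change $\Delta_G$ outside $K$. Hence, if $\Delta_G>0$ on $K$ and $G+\epsilon\sigma\ge0$ for small $\epsilon>0$, then $G+\epsilon\sigma\in\MF$ for small $\epsilon>0$.
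\end{enumerate}

\subsection{Lemma \ref{lem:red} Proof}
\begin{proof}
\emph{Covert game.} Let $Z(\beta)$ be the set of values of $p(s-\beta)$ over maximizers of $U_{\beta,\gamma}$. This expression is affine in $H$. By concavity and Berge's theorem, $Z$ has nonempty interval values and a compact graph. Also $Z(0)\subset[0,\infty)$ and $Z(1)\subset(-\infty,0]$. By the intermediate value theorem for correspondences, $0\in Z(\beta)$ for some $\beta$, which gives an equilibrium. The equilibrium conditions are closed and $H\mapsto G_H$ is continuous, so the set of outcomes is compact.

\emph{Overt game.} The function $\pi(\cdot)$ is upper semicontinuous. Indeed, if $G_n\to G$, $\pi(G_n)\to\bar\pi>0$ and $\min\supp G_n\to x$, then $G$ is supported in $[x,1]$ and has mass at least $\bar\pi$ at $x$. So the maximizers of $W$ form a nonempty compact set.

Fix $G$. For any $\beta\ge\min\supp G$, posteriors near $\min\supp G$ strictly prefer silence, so silence has positive probability. The argument for the covert game, applied to the optimal silent submeasures of $G$ for $\beta\in[\min\supp G,1]$, shows that a continuation exists.

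Take any continuation, with sender's payoff $v$ net of the acquisition cost. She could be silent only at $\min\supp G$, so $v\ge W(G)$. Let $G'$ result from merging the silent posteriors into their mean $\beta_G$. Certified posteriors satisfy $u(x)\ge u(\beta_G)+\gamma$, so $\beta_G=\min\supp G'$ and $\pi(G')$ is the probability of silence. Thus
\[
W(G)\le v\le W(G'),
\]
and the second inequality is strict unless $G'=G$. It follows that $v\le\max W$, with equality if and only if $G$ maximizes $W$. In that case $G'=G$, so $G$ is the outcome and has the stated form.
\end{proof}

\subsection{Theorem \ref{thm:fee} Proof}
\begin{proof}
If $\pi=1$, any covert equilibrium at fee $\gamma$ will do. Let $\pi<1$. By (F3), $\alpha\ge\xl(\pi)$. In each of two cases we verify the hypothesis of Lemma \ref{lem:raise}, for which it suffices to consider trimmed plans.

\medskip\noindent\textbf{Case 1: $\alpha=\xl(\pi)$.} Take $H^*=\Ho$ and $\beta=\alpha$. Let $H$ be a trimmed plan with silence probability at least $\pi$. The plan $H_\epsilon=(1-\epsilon)\Ho+\epsilon H$ has silence probability $p_\epsilon\ge\pi$, so its silent mean satisfies $s_\epsilon\ge\xl(p_\epsilon)\ge\alpha$. Moreover, $s_\epsilon\to\alpha$ as $\epsilon\downarrow0$, while $u\ge u(\alpha)+\gamma$ on $\supp H_\epsilon$. For small $\epsilon$, then, $s_\epsilon$ lies below $\supp H_\epsilon$, and
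\[
U_{\alpha,\gamma}(H_\epsilon)\le U_{s_\epsilon,\gamma}(H_\epsilon)=W(G_{H_\epsilon})\le W(\Go)=U_{\alpha,\gamma}(\Ho).
\]
Concavity gives $U_{\alpha,\gamma}(H)\le U_{\alpha,\gamma}(\Ho)$. So $\Go$ is itself a covert outcome at some $\gamma'\ge\gamma$.

\medskip\noindent\textbf{Case 2: $\alpha>\xl(\pi)$.} Let $y=\min\supp\Ho>\alpha$. Clearly $\Delta_{\Go}>0$ on $(0,\alpha]$. On $[\alpha,y]$, (F3) gives
\[
\Delta_{\Go}(x)=\E(x-\theta)^+-\pi(x-\alpha)\ge\pi\,(\alpha-\xl(\pi))>0.
\]
Hence $\Delta_{\Go}>0$ on $(0,\bar y]$ for some $\bar y\in(y,1)$.

Let $\ell$ be the affine function with $\ell(\alpha)=w(\alpha)+\gamma$ and $\ell(y)=w(y)$, and put $g=\ell+c$. Since $\Ho$ need not have an atom at $y$, we also use an approximation. For $0<r<\bar y-y$, let $\nu_r$ be $\Ho$ conditioned on $[y,y+r]$, with mean $y_r$. Let $\ell_r$ be affine, with $\ell_r(\alpha)=w(\alpha)+\gamma$ and $\ell_r(y_r)=\int w\,d\nu_r$. Then $\ell_r\to\ell$ uniformly as $r\downarrow0$. For all $G\in\MF$,
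\begin{equation}\label{eq:W}
W(G)=\ell(\mu)-\gamma+\int(w-\ell)\,dG+\gamma\,\pi(G),
\end{equation}
and the same holds with $\ell_r$ in place of $\ell$.

\smallskip\emph{Step 1: lowering the silent posterior.} For $x\in[0,\alpha]$, set
\[
p_x=\pi\,\frac{y-\alpha}{y-x},\qquad H_x=\Ho+(\pi-p_x)\delta_y,\qquad G_x=H_x+p_x\delta_x .
\]
Then $G_x$ is a mean-preserving spread of $\Go$. The function $\Delta_{G_x}$ equals $\Delta_{\Go}$ outside $[x,y]$, and on $[x,y]$ it is at least $p_x(x-\xl(p_x))$ by (F3). The continuous function $x-\xl(p_x)$ is negative at $0$ and positive at $\alpha$. Let $\beta_0$ be its largest zero in $(0,\alpha)$. For $x\in[\beta_0,\alpha]$ we have $G_x\in\MF$, and \eqref{eq:W} gives $0\ge W(G_x)-W(\Go)=p_x\,[w(x)+\gamma-\ell(x)]$. Thus
\begin{equation}\label{eq:s1}
w+\gamma\le\ell,\quad\text{equivalently}\quad u+\gamma\le g,\qquad\text{on }[\beta_0,\alpha].
\end{equation}

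\smallskip\emph{Step 2: $g$ is nondecreasing on $[\alpha,1]$.} Fix $r$. For small $\epsilon>0$, merge the part $\pi\delta_\alpha+\epsilon\nu_r$ of $\Go$ into its mean $x_\epsilon\in(\alpha,y)$. The result is a contraction of $\Go$ whose lowest point is $x_\epsilon$. By \eqref{eq:W} for $\ell_r$, optimality of $\Go$ implies $w(x_\epsilon)+\gamma\le\ell_r(x_\epsilon)$. Therefore
\[
(\ell_r+c)(x_\epsilon)\ge u(x_\epsilon)+\gamma>u(\alpha)+\gamma=(\ell_r+c)(\alpha).
\]
Since $x_\epsilon\downarrow\alpha$, the convex function $\ell_r+c$ is nondecreasing on $[\alpha,1]$. Now let $r\downarrow0$.

\smallskip\emph{Step 3: every plan $H$ supported in $[\alpha,1]$ satisfies}
\begin{equation}\label{eq:s3}
\int(w-\ell)\,dH\le\int(w-\ell)\,d\Ho .
\end{equation}
Fix $r$. Let $H^\epsilon=(1-\epsilon)\Ho+\epsilon H$ have silence probability $p^\epsilon$ and silent mean $s^\epsilon$. These tend to $\pi$ and $\alpha$ as $\epsilon\downarrow0$. We restore the silent mean to $\alpha$ by setting
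\[
q^\epsilon=p^\epsilon\,\frac{s^\epsilon-\alpha}{y_r-\alpha},\qquad G^\epsilon=H^\epsilon+q^\epsilon\nu_r+(p^\epsilon-q^\epsilon)\delta_\alpha .
\]
The number $q^\epsilon$ may be negative, but it tends to zero, and $\Ho$ dominates a positive multiple of $\nu_r$. So $G^\epsilon$ is a probability measure for small $\epsilon$. It differs from $G_{H^\epsilon}\in\MF$ by a signed measure on $[\alpha/2,\bar y]$ with zero mass and zero first moment, so $\Delta_{G^\epsilon}=\Delta_{G_{H^\epsilon}}$ outside this interval. On the interval, $\Delta_{G^\epsilon}$ converges uniformly to the positive function $\Delta_{\Go}$. Hence $G^\epsilon\in\MF$ for small $\epsilon$. Its lowest point is $\alpha$, with mass at least $p^\epsilon-q^\epsilon$. By \eqref{eq:W} for $\ell_r$,
\[
0\ge W(G^\epsilon)-W(\Go)\ge\epsilon\int(w-\ell_r)\,d(H-\Ho).
\]
Dividing by $\epsilon$ and letting $r\downarrow0$ proves \eqref{eq:s3}.

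\smallskip\emph{Step 4: the covert equilibrium.} Let $\beta$ minimize $g$ on $[\beta_0,\alpha]$. By Step 2 it minimizes $g$ on $[\beta_0,1]$. Take $H^*=H_\beta$, whose silence probability is $p^*=p_\beta\in(0,1)$ and whose silent mean is $\beta$. For any plan, \eqref{eq:U} can be rewritten as
\begin{equation}\label{eq:s4}
U_{\beta,\gamma}(H)=\ell(\mu)-\gamma+\int(w-\ell)\,dH-p\,[g(s)-u(\beta)-\gamma].
\end{equation}
Let $H$ be a trimmed plan with $p\ge p^*$. It is supported in $[\beta,1]$. Apply \eqref{eq:s1} on $[\beta,\alpha)$, and apply \eqref{eq:s3} to the restriction of $H$ to $[\alpha,1]$. This gives
\[
\int(w-\ell)\,dH\le\int(w-\ell)\,d\Ho=\int(w-\ell)\,dH^* .
\]
Next, $g(s)\ge g(\beta)$. If $\beta>\beta_0$, this is because $\beta$ is a local, hence global, minimizer of the convex function $g$. If $\beta=\beta_0$, it is because $s\ge\xl(p)\ge\xl(p^*)=\beta_0$. Since $g(\beta)\ge u(\beta)+\gamma$ by \eqref{eq:s1}, we obtain
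\[
p\,[g(s)-u(\beta)-\gamma]\ge p^*\,[g(\beta)-u(\beta)-\gamma].
\]
By \eqref{eq:s4}, $U_{\beta,\gamma}(H)\le U_{\beta,\gamma}(H^*)$. Lemma \ref{lem:raise} now shows that $G_\beta$, a mean-preserving spread of $\Go$, is a covert outcome at some $\gamma'\ge\gamma$.
\end{proof}

\subsection{Lemma \ref{lem:con} Proof}\label{app:con}
\begin{proof}
Since $\hat G$ has no mass in $(b,m)$, it is a mean-preserving spread of $\check G$. So $\check G\in\MF$. Put $k=(1-b)^2-(1-m)^2>0$ and define the $C^2$ functions
\[
h(x)=(1-x)^2-(1-m)^2-k\left(\frac{(m-x)^+}{m-b}\right)^3,\qquad d(x)=(x-b)^2\dist(x,[m,\max J])^4 .
\]
The zero set of $d$ is $S$. On $S$ we have $h\le0$, with equality only at $b$ and $m$. Any $G\in\MF$ supported in $S$ has an atom at $b$, and so
\begin{equation}\label{eq:align}
\int h\,dG+k\,\pi(G)=\int(1-x)^2\,dG-(1-m)^2=\Var G+(1-\mu)^2-(1-m)^2 .
\end{equation}
Let $\psi=M\dist(\cdot,J)^4$, with $M>0$ so large that $(u+\psi)''>0$ on $[0,1]$. For $\eta>0$, set
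\[
c=u+\psi+\eta\,d-\eta^2h-\text{const},\qquad\gamma=\eta^2k,
\]
where the constant makes $c(\mu)=0$. For small $\eta$ we have $c''>0$. The constant shifts all payoffs equally, so we may take $w=\eta^2h-\eta d-\psi$. By compactness, it suffices to show that as $\eta\downarrow0$, every limit point $G$ of overt outcomes has $\Var G\ge\Var\hat G$, and every limit point of covert outcomes equals $\check G$.

\emph{Overt game.} The inequality $W(\Go)\ge W(\hat G)$ implies
\[
\int h\,d\Go+k\,\pi(\Go)-\frac1\eta\int d(x)\,d\Go(x)\ge\int h\,d\hat G+k\,\pi(\hat G).
\]
So $\int d(x)\,d\Go(x)=O(\eta)$, and any limit point $G$ is supported in $S$. Upper semicontinuity of $\pi(\cdot)$ and \eqref{eq:align} give $\Var G\ge\Var\hat G$.

\emph{Covert game.} Take an equilibrium with outcome $\Gc$, silence probability $p$ and action $\beta$ after silence. The sender's payoff is $\int w\,d\Gc-\gamma(1-p)\le\eta^2\max|h|$. Fix $x_0<x_1$ in $(\min J,b)$. By (F4) applied to $\delta_\mu$, some distribution in $\MF$ is supported on $\{x_0,\mu,m\}\subset J$ and has mass $q>0$ at $x_0$. If $\beta\ge x_1$, then by \eqref{eq:U}, acquiring it and being silent only at $x_0$ earns at least $q\,[u(x_1)-u(x_0)]-O(\eta)$. For small $\eta$ this is a profitable deviation. Hence $\beta<x_1$.

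The sender could also acquire $\check G$ and always certify, earning $-\gamma$. Therefore
\[
\int h\,d\Gc+kp-\frac1\eta\int d(x)\,d\Gc(x)\ge0 .
\]
So $\int d(x)\,d\Gc(x)=O(\eta)$. As $\Gc$ has mass at least $p$ at $\beta$, and $d$ is bounded away from zero on $[0,x_1]$, we get $p\to0$. Any limit point $G$ is thus supported in $S$ and has $\int h\,dG\ge0$. It is therefore supported on $\{b,m\}$, and so equals $\check G$.
\end{proof}

When $J=[0,1]$, we can instead fix $c(x)=\kappa(x-\mu)^2$ with $0<\kappa<1/2$, and take $u(x)=x+c(x)+\eta^2h(x)-\eta d(x)$. This adds $x$ to $w$, and hence the constant $\mu$ to every payoff. The slope of $u$ stays bounded away from zero as $\eta\downarrow0$, so the proof is unchanged. For small $\kappa$ and $\eta$, this payoff is $C^2$-close to the identity.

\subsection{Theorem \ref{thm:iff} Proof}
\begin{proof}
If $u$ is concave, the only overt outcome is $\delta_\mu$. Otherwise $u''>0$ on a nondegenerate compact interval $J$. Choose $z_0<z_1$ in its interior and let $D=z_1-z_0$. For small $\tau>0$, let $F_0$ put mass $1-\tau$ at $z_0$ and spread mass $\tau$ uniformly over $[z_0,z_1]$. Its mean is $z_0+\tau D/2$, and its variance is $\tau D^2/3-\tau^2D^2/4\ge\tau D^2/12$.

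Let $m=z_0+\tau D$. Consider the experiment that pools $[0,m]$, pools $[z_1-\tau D,1]$, and reveals all other states. Call its distribution of posterior means $\hat G$, and let $b$ be the mean of the lower pool. Under $F_0$ we have $z_0\le b<\mu<m$, and the mean of the upper pool lies in $(m,z_1)$. The two pools lose at most $\tau^4D^2/3$ and $\tau^4D^2/12$. Also $\Var\check G=(\mu-b)(m-\mu)\le\tau^2D^2/4$. Thus, under $F_0$,
\[
R(\hat G)\ge1-5\tau^3\qquad\text{and}\qquad R(\check G)\le3\tau .
\]
Fix $\tau<1/2$ so small that $5\tau^3$ and $3\tau$ are below $\varepsilon/2$ and $1-\tau-\tau/D>0$.

It remains to replace $F_0$ with an admissible prior. For large $n$, let
\[
F_n(x)=\frac{1-e^{-nx}}{1-e^{-n}}\,\min\Bigl\{(1-\tau)e^{n(x-z_0)},\ 1-\tau+\tau\,\frac{x-z_0}{D},\ 1\Bigr\},\qquad x\in[0,1].
\]
The first factor is strictly log-concave and has a positive derivative. The second is positive, nondecreasing, Lipschitz and log-concave. So $F_n$ is a strictly log-concave cdf with a strictly positive density. Moreover, $F_n\to F_0$ weakly, and neither cutoff of the experiment is an atom of $F_0$. For large $n$, the same experiment under $F_n$ therefore meets the hypotheses of Lemma \ref{lem:con}, with $R(\hat G)>1-\varepsilon/2$ and $R(\check G)<\varepsilon/2$. Apply the lemma with $\varepsilon/2$.
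\end{proof}

\subsection{Lemma \ref{lem:str} Proof}
\begin{proof}
Suppose there are such points, and let $(\Hc,\beta)$ be a covert equilibrium with outcome $\Gc$. Take disjoint compact intervals around $x$, $m$ and $y$ that lie inside the pool and strictly above $\alpha$. By Lemma \ref{lem:skep}, they lie strictly above $\beta$. Let $\nu_x$ and $\nu_y$ be $\Ho$ conditioned on the outer intervals, and let $\nu_m$ be $\Hc$ conditioned on the middle one. Some mixture $\nu$ of $\nu_x$ and $\nu_y$ has the same mean as $\nu_m$. Because of the position of the supports, $\nu$ is a strict mean-preserving spread of $\nu_m$. Put $\sigma=\nu-\nu_m$.

For small $\epsilon>0$, (F4) shows that $\Hc+\epsilon\sigma$ is a plan with the same silent part as $\Hc$. So $\int w\,d\sigma\le0$. Also, $\Go-\epsilon\sigma$ is a contraction of $\Go$ with the same lowest atom. So $\int w\,d\sigma\ge0$. Hence $\int w\,d\sigma=0$. It follows that $\Gc+\epsilon\sigma$ is a covert outcome with strictly greater variance than $\Gc$, and that $\Go-\epsilon\sigma$ is an overt outcome with strictly smaller variance than $\Go$. The pair is then neither best--best nor worst--worst.
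\end{proof}

\subsection{Theorem \ref{thm:limit} Proof}
\begin{proof}
(i) We have $\Gc^n\to\delta_\mu$. Pass to a subsequence along which $\Go^n\to G$. It suffices to show that $G$ cannot have support points $x'<x<\mu$. Suppose it does. By (F2), $G$ also has a support point $y\in(\mu,1)$. By (F1), there are support points $x_n\to x$ and $y_n\to y$ of $\Go^n$, and $m_n\to\mu$ of $\Gc^n$. For large $n$, $\Go^n$ also has a support point near $x'$, so $x_n$ and $y_n$ lie in $\supp\Ho^n$. Finally, $\Delta_{\Gc^n}$ converges uniformly to $\Delta_{\delta_\mu}$, which is positive on $(0,1)$. So $x_n<m_n<y_n$ eventually lie in one pool of $\Gc^n$, contradicting Lemma \ref{lem:str}.

(ii) Let $G^*$ attain $R^*(F)$. Revealing whether $\theta<\mu$ is feasible in that problem, so $G^*$ is nondegenerate. It thus has exactly one support point $b<\mu$, with $b>0$ by (F2), and it has positive mass above $\mu$. For small $r>0$, merge all of its mass in $[\mu,\mu+r)$ with a fraction $r$ of its mass in $[\mu+r,1]$. The resulting $\hat G$ has $\Var\hat G\ge\Var G^*-r^2-r$. It is supported in $\{b\}\cup[m,1]$ for every $m>\mu$ close enough to $\mu$. Choose $r$ so that $R(\hat G)>R^*(F)-\varepsilon/2$, and then $m$ so that $R(\check G)<\varepsilon/2$. Apply Lemma \ref{lem:con} with $J=[0,1]$ and $\varepsilon/2$.
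\end{proof}

\subsection{Theorem \ref{thm:lc} Proof}\label{app:lc}

Fix a matched pair and a pool $I=(i_0,i_1)$ of $\Gc$. Let $[y,z]$ be the closed convex hull of $I\cap\supp\Ho$. If this set is empty, let $y=z=i_1$. By construction and Lemma \ref{lem:str}:
\begin{equation}\label{eq:gap}
\begin{gathered}
\Gc\text{ has no mass in }(y,z);\qquad\supp\Go\text{ does not meet }(z,i_1);\\
\supp\Go\text{ meets }(i_0,y)\text{ at most in its lowest point }\alpha.
\end{gathered}
\end{equation}
We use two properties of a log-concave density on the line \citep[Lemmas 5.4 and 5.5]{lv}. It has mass at least $1/e$ on each side of its mean, and it is bounded above by the reciprocal of its standard deviation.

\begin{proof}
Let $E=I\setminus(y,z)$. We claim that $F_I(E)\ge1/e$. This is trivial if $y=z$. Otherwise, let $p$ be the mass of $G_I$ weakly below $y$; the rest lies weakly above $z$. Split $F_I$ at its $p$-quantile. By (F2), (F3) and the mirror image of (F3), the lower piece has mean at most $y$ and the upper piece has mean at least $z$. (A piece of mass zero is ignored.) Both pieces are log-concave, so $F_I(E)\ge p/e+(1-p)/e$, as claimed.

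Let $D(\theta)=\dist(\theta,\supp\Go)$ and $v>0$. By \eqref{eq:gap}, the set $\{D\le v\}$ has length at most $2v$ within $(z,i_1)$. Within $(i_0,y)$ it has length at most $3v$: its points are within $v$ of $\alpha$ or $y$ if $\alpha\in(i_0,y)$, and within $v$ of $i_0$ or $y$ otherwise. Writing $\sigma_I^2=\Var F_I$, we get $F_I(E\cap\{D\le v\})\le5v/\sigma_I$. Hence
\[
\int D^2\,dF_I\ge\int_0^{1/e}\Bigl(\frac{\sigma_I\,q}{5}\Bigr)^2dq=\frac{\sigma_I^2}{75e^3}.
\]
The overt action lies in $\supp\Go$, so $L(\Go)\ge\int D^2\,dF$. By (F2), $L(\Gc)\le\sum_IF(I)\,\sigma_I^2$. Summing over pools completes the proof.
\end{proof}

\subsection{Proposition \ref{prop:opac} Proof}
\begin{proof}
For small $\eta>0$, take $c(x)=u(x)-\eta x^2-\text{const}$ and $\gamma=2\eta$. Up to a constant, $w(x)=\eta x^2$. Since $\Var G\le\int(x-\min\supp G)^2\,dG\le1-\pi(G)$, every $G\ne\delta_\mu$ has
\[
W(G)-W(\delta_\mu)=\eta\,[\Var G-2(1-\pi(G))]<0 .
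\]
In the covert game, equilibrium payoffs are $O(\eta)$. The three-point deviation of Appendix \ref{app:con}, now with arbitrary $0<x_0<x_1<\mu<m<1$, shows that $\beta\to0$ as $\eta\downarrow0$, uniformly over equilibria. When $p>0$ we have $\xl(p)\le\beta$, so $p\to0$ as well. Comparing with the plan that learns the state and always certifies gives $\Var\Gc+2p\ge\Var F$.
\end{proof}

\subsection{Theorem \ref{thm:unif} Proof}
\begin{proof}
\emph{Sharpness.} The experiment described after the theorem has one posterior below $1/2$, and it has $1-R=t^3+(1-2t)^3=\rho$. So $R^*(F)\ge1-\rho$, and both sharpness claims follow from Theorem \ref{thm:limit}(ii).

\smallskip\emph{Reduction to one pool.} Write $\Delta=\Delta_{\Go}$, whose right derivative is $\Delta'=F-\Go$. The function $\Delta(x)-x^2/2$ is concave on $\mathbb{R}$. So $0\le\Delta(x+r)\le\Delta(x)+\Delta'(x)r+r^2/2$ for all real $r$, which gives $\Delta'(x)^2\le2\Delta(x)$. Consequently $\phi=\sqrt{2\Delta}$ is $1$-Lipschitz, and
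\begin{equation}\label{eq:phi}
\phi(x)\ge|x-\Go(x)|\ \text{ on }[0,1],\qquad L(\Go)=\int_0^1\phi^2 .
\end{equation}
Fix a pool $I$ of $\Gc$, with $y$ and $z$ as in Appendix \ref{app:lc}. Translate $I$ and divide all lengths, including $\phi$, by $|I|$, so that $I$ becomes $(0,1)$. In these units, let
\[
\Lambda_{\mathrm c}=1-12\Var G_I\le1,\qquad\Lambda_{\mathrm o}=12\int_0^1\phi^2 .
\]
Then $1-R(\Gc)=\sum_I|I|^3\Lambda_{\mathrm c}$ and $1-R(\Go)\ge\sum_I|I|^3\Lambda_{\mathrm o}$. As $\sum_I|I|^3\le1$, it suffices to prove
\begin{equation}\label{eq:loc}
\Lambda_{\mathrm c}-\Lambda_{\mathrm o}\le1-\rho\qquad\text{and}\qquad\Lambda_{\mathrm c}\le15\Lambda_{\mathrm o}.
\end{equation}
Both are immediate if $\Lambda_{\mathrm o}\ge\rho$, because $15\rho>1$. Assume from now on that $\Lambda_{\mathrm o}<\rho$.

\smallskip\emph{The overt loss.} By \eqref{eq:gap}, the cdf $\Go$ is constant on $(z,1)$. On $(0,y)$ it is either constant, or zero up to $\alpha$ and constant afterwards. By \eqref{eq:phi}, there are therefore $t_1\in[0,y]$ and $t_2\in[z,1]$ such that
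\[
\phi(x)\ge\dist(x,\{0,t_1\})\ \text{ on }[0,y],\qquad\phi(x)\ge|x-t_2|\ \text{ on }[z,1].
\]
(Projecting $t_1$ and $t_2$ onto these intervals only weakens the inequalities.) Put $v_1=2y-t_1\ge y$ and $v_2=2z-t_2\le z$. The Lipschitz property gives $\phi(x)\ge\max\{v_1-x,\ x-v_2,\ 0\}$ on $[y,z]$.

We will bound $\phi$ below by the distance to a closed set. A gap of length $l$ between two points of that set contributes $l^3$ to the bound on $\Lambda_{\mathrm o}$, and the final stretch $[t_2,1]$ contributes $4(1-t_2)^3$. By H\"older's inequality, for $k_i>0$ and $l_i\ge0$,
\begin{equation}\label{eq:hol}
\sum_ik_il_i^3\ge\Bigl(\sum_il_i\Bigr)^3\Big/\Bigl(\sum_ik_i^{-1/2}\Bigr)^2 .
\end{equation}
Suppose $v_1>v_2$, and pick $x^*\in[y,z]\cap[v_2,v_1]$. Then $\phi\ge\dist(\cdot,\{0,t_1,x^*,t_2\})$ on $[0,1]$. By \eqref{eq:hol}, $\Lambda_{\mathrm o}\ge(3+\frac12)^{-2}=4/49>\rho$, contrary to assumption. So $v_1\le v_2$, and $\phi$ is at least the distance to $\{0,t_1,t_2\}\cup[v_1,v_2]$. With $A=2y$ and $B=2(1-z)$, two applications of \eqref{eq:hol} give
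\begin{equation}\label{eq:lo}
\Lambda_{\mathrm o}\ge\bigl[t_1^3+8(y-t_1)^3\bigr]+\bigl[8(t_2-z)^3+4(1-t_2)^3\bigr]\ge\rho A^3+(3-2\sqrt2)B^3 .
\end{equation}
Since $\Lambda_{\mathrm o}<\rho$ and $\rho/(3-2\sqrt2)<0.4$, we have $A<1$ and $B<3/4$.

\smallskip\emph{The covert loss.} The law $G_I$ has mean $1/2$ and no mass in $(y,z)$. So $\int(x-y)(x-z)\,dG_I\ge0$, that is, $\Var G_I\ge(\frac12-y)(z-\frac12)$. Thus
\begin{equation}\label{eq:lcv}
\Lambda_{\mathrm c}\le1-3(1-A)(1-B).
\end{equation}

\smallskip\emph{Conclusion.} As $1-B>1/4>\rho$, we have $3(1-A)(1-B)\ge\rho(1-A^3)$. Together with \eqref{eq:lo} and \eqref{eq:lcv}, this proves the first inequality in \eqref{eq:loc}. For the second, \eqref{eq:lo} and \eqref{eq:lcv} give
\[
15\Lambda_{\mathrm o}-\Lambda_{\mathrm c}\ge\bigl[15\rho A^3-3(1-B)A\bigr]+2-3B+2.57B^3 .
\]
The minimum of the bracket over $A\ge0$ is $-2(1-B)^{3/2}/\sqrt{15\rho}\ge-1.98\,(1-B)^{3/2}$. From $\sqrt{1-B}\le1-B/2-B^2/8$ we get $(1-B)^{3/2}\le1-\frac32B+\frac38B^2+\frac18B^3$. Therefore
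\[
15\Lambda_{\mathrm o}-\Lambda_{\mathrm c}\ge0.02-0.03B-0.75B^2+2.3B^3\ge0.01625-\bigl(0.81B^2-2.3B^3\bigr),
\]
where the last step uses $0.03B\le0.00375+0.06B^2$. The maximum of $0.81B^2-2.3B^3$ over $B\ge0$ is $4(0.81)^3/(27\cdot2.3^2)<0.015$. So the right-hand side is positive.
\end{proof}

\end{document}
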